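# A Short Convergence Proof for the Double Momentum Method in Lower-Level Constrained Bilevel Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

A constraint in the lower level makes a bilevel objective nonsmooth. Shi, Chang and Gu (2024) proposed a single-loop double momentum method for such problems and derived the rate $\tilde{\mathcal O}(K^{-1/4})$ from a four-term Lyapunov function. We give a short, self-contained proof. Once the sampling noise is split off, a deterministic argument bounds the momentum error by half the speed of the upper-level iterate, and one descent inequality finishes the proof. The theorem is false as printed, as we show by examples. We prove its bound, with the same numerical constants, under the hypotheses that the original proof uses. We also cover step scalings that vary during the run, which that proof does not.

## 1. Introduction

Bilevel optimization models tasks in which one optimization problem is nested in another, such as hyperparameter selection and meta-learning. With a constraint on the inner variable, it reads

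$$\min_{x\in\mathbb R^{d_1}}F(x)=f(x,y^*(x))\qquad\text{s.t.}\qquad y^*(x)=\arg\min_{y\in\mathcal Y}g(x,y).\tag{1}$$

Shi, Chang and Gu (2024), cited below as SCG, smooth the Jacobian of the projection onto $\mathcal Y$. They feed the resulting hypergradient to a method, DMLCBO, with momentum and adaptive steps at both levels. Their main theorem (Theorem 4.1, stated in full as Theorem K.5) bounds a stationarity measure after $K$ iterations.

Their proof follows Huang and Huang (2021). It adds four coupled recursions with tuned weights and checks the sign of every resulting coefficient. We know of no other proof of this theorem. The concise analysis of Guo et al. (2021) also couples mean-square recursions, for methods without lower-level momentum.

A second line of work uses norms of errors instead of their squares. Dizon and Valkonen (2024) bound the accumulated hypergradient error by the outer step lengths through *tracking inequalities*. Zhou et al. (2026) also use unsquared recursions. Li et al. (2024) apply the small-gain theorem to deterministic, unconstrained, strongly convex bilevel problems. We adapt these ideas to the double momentum method, separating noise from drift as in Cutkosky and Mehta (2020).

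**Table 1.** The two proofs.

| Step | SCG | This paper |
|---|---|---|
| Regularity and bias of the hypergradient | Expansions of matrix inverses | One fixed-point equation |
| Lower level | Two recursions inside the Lyapunov function | One contraction |
| Momentum errors | Quoted from earlier work | A two-line averaging lemma |
| Assembly | Four-term Lyapunov function | Triangle inequality, with gain $\frac14+\frac14$ |
| Randomness | Carried through the coupled system | One uncoupled scalar recursion |

Our contributions are as follows.

1. We prove a convergence bound under three simple parameter conditions (Theorem 4.1). No lemma of SCG is used.
2. We deduce the bound of SCG (Corollary 4.2) and the complexity $\tilde{\mathcal O}(d_2^2\epsilon^{-4})$ for a fixed smoothing radius.
3. We show that the printed statement needs corrections (Section 5). Remark 4.3 lists every difference between that statement and ours.

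## 2. Preliminaries

**Notations.** We write $\|\cdot\|$ for the Euclidean and spectral norms. The set $\mathcal Y\subseteq\mathbb R^{d_2}$ is nonempty, closed and convex, and $\mathcal P$ is the projection onto it. The set $\partial_\delta\mathcal P(z)$ is the convex hull of the Clarke Jacobians of $\mathcal P$ at points within distance $\delta$ of $z$. Its elements have norm at most $1$.

### 2.1. Lower-Level Constrained Bilevel Optimization

The assumptions on $f$ and $g$ are those of SCG, with $\mu=\mu_g$.

**Assumption 2.1.** The maps $\nabla_xf$ and $\nabla_yf$ are $L_f$-Lipschitz, and $\|\nabla_yf\|\le C_{fy}$.

**Assumption 2.2.** The function $g$ is $C^2$, with $\mu I\preceq\nabla^2_{yy}g\preceq L_gI$ for some $\mu>0$ and $\|\nabla^2_{xy}g\|\le C_{gxy}$. The maps $\nabla^2_{xy}g$ and $\nabla^2_{yy}g$ are Lipschitz with constants $L_{gxy}$ and $L_{gyy}$.

Throughout, $0<\eta\le2/(L_g+\mu)$ and $q=1-\eta\mu$, so that $\|I-\eta\nabla_{yy}^2g\|\le q<1$.

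### 2.2. Review of Classical Facts

The projection is firmly nonexpansive, and it characterizes $y^*$:

$$\|\mathcal P(z)-\mathcal P(z')\|^2\le\langle z-z',\mathcal P(z)-\mathcal P(z')\rangle,\tag{2}$$

$$y^*(x)=\mathcal P\big(y^*(x)-s\nabla_yg(x,y^*(x))\big)\quad\text{for every }s>0.\tag{3}$$

We also use the divergence theorem for Lipschitz maps and the Poincaré inequality on the sphere (see Bakry et al., 2014). The latter states that if $u$ is uniform on the unit sphere of $\mathbb R^n$, $n\ge2$, and $\phi$ is $\ell$-Lipschitz with $\mathbb E\phi(u)=0$, then $\mathbb E\phi(u)^2\le\ell^2/(n-1)$.

## 3. The Method

All proofs are in the appendix.

### 3.1. Hypergradient as a Fixed Point

Fix a positive number $L_y\ge C_{gxy}/\mu$.

**Lemma 3.1.** *The map $y^*$ is $L_y$-Lipschitz.*

At a point $(x,y)$, put

$$z=y-\eta\nabla_yg,\qquad M=I-\eta\nabla^2_{yy}g,\qquad B=\nabla^2_{xy}g,\qquad b=\nabla_yf.$$

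For a matrix $H$ with $\|H\|\le1$, define

$$h(x,y;H)=\nabla_xf-\eta Bp,\qquad\text{where }p=H^\top(b+Mp).\tag{4}$$

Thus $p$ is the fixed point of a $q$-contraction, a viewpoint used by Grazzi et al. (2020). It satisfies $\|p\|\le\|b+Mp\|\le C_{fy}/(\eta\mu)$. Since $p=H^\top(I-MH^\top)^{-1}b$, the generalized hypergradient of SCG is

$$\bar\partial_\delta F(x)=\{h(x,y^*(x);H):H\in\partial_\delta\mathcal P(z^*)\},$$

where $z^*$ is the value of $z$ at $(x,y^*(x))$. They call $x$ *$(\delta,\epsilon)$-stationary* when $\operatorname{dist}(0,\bar\partial_\delta F(x))\le\epsilon$.

### 3.2. Randomized Smoothing

Let $J(z)$ be the Jacobian of the average of $\mathcal P$ over the ball of radius $\delta$ about $z$. With $u_1,\dots,u_{d_2}$ independent and uniform on the unit sphere, put

$$\bar H(z)=\sum_{i=1}^{d_2}\frac{\mathcal P(z+\delta u_i)-\mathcal P(z-\delta u_i)}{2\delta}\,u_i^\top .$$

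**Proposition 3.2.** *The map $J$ is $(\sqrt{d_2}/\delta)$-Lipschitz, and $\mathbb E\bar H(z)=J(z)\in\partial_\delta\mathcal P(z)$. Moreover, $\mathbb E\|\bar H(z)^\top v\|^2\le3\|v\|^2$ for every $v$.*

These are vector versions of known facts. The mean formula appears in Flaxman et al. (2005), the Lipschitz bound in Yousefian et al. (2012), and the inclusion in Lin et al. (2022). Akhavan et al. (2022) use a Poincaré inequality for such second moments.

Define $\nabla f_\delta(x,y)=h(x,y;J(z))$ and $\nabla F_\delta(x)=\nabla f_\delta(x,y^*(x))$. Proposition 3.2 gives $\nabla F_\delta(x)\in\bar\partial_\delta F(x)$.

**Lemma 3.3.** *The map $\nabla f_\delta$ is Lipschitz in each of $x$ and $y$, with constant*

$$L_f+\frac{L_{gxy}C_{fy}+C_{gxy}L_f}{\mu}+\frac{C_{gxy}C_{fy}}{\mu^2}\Big(L_{gyy}+\frac{\sqrt{d_2}\,(1+\eta C_{gxy})}{\eta\delta}\Big).$$

Let $L_0>1$ be any such Lipschitz constant. Then $\nabla F_\delta$ is Lipschitz with constant $L_F=L_0(1+L_y)$.

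So far $\nabla F_\delta$ is only the name of a vector field. SCG postulate a potential for it in their Lemma K.2, and their bound is expressed through that potential. We record this hypothesis.

**Assumption 3.4.** The field $\nabla F_\delta$ is the gradient of a function $F_\delta\ge\Phi^*>-\infty$.

### 3.3. Approximation of the Hypergradient

Fix a positive integer $Q\ge\frac1{\eta\mu}\ln\frac{C_{gxy}C_{fy}K}{\mu}$. A sample $\xi$ consists of an index $j$ uniform on $\{0,\dots,Q-1\}$ and copies $\bar H_0,\bar H_1,\dots$ of $\bar H(z)$, all independent. The estimator is a randomized Neumann series in the style of Ghadimi and Wang (2018):

$$\bar\nabla f_\delta(x,y;\xi)=\nabla_xf-\eta QB\bar H_0^\top\prod_{i=1}^j(M\bar H_i^\top)\,b.\tag{5}$$

**Lemma 3.5.** *The mean of (5) is within $1/K$ of $\nabla f_\delta(x,y)$. Its variance is at most $3Q(\eta C_{gxy}C_{fy})^2\sum_{j<Q}(3q^2)^j$.*

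Let $\sigma_f$ be any uniform bound on this variance. When $q\le\frac12$, one may take $\sigma_f=12Q(\eta C_{gxy}C_{fy})^2$.

### 3.4. The Double Momentum Method

**Algorithm 1 (DMLCBO).** Let $t,m,\gamma,\tau,c_1,c_2>0$ and $\eta_k=t/\sqrt{m+k}$. Given $x_1$ and $y_1\in\mathcal Y$, set $v_1=\nabla_yg(x_1,y_1)$ and $w_1=\bar\nabla f_\delta(x_1,y_1;\xi_1)$. For $k=1,\dots,K$, using a fresh sample each time, set

$$\begin{aligned}
x_{k+1}&=x_k-\eta_k\gamma A_kw_k,\\
y_{k+1}&=(1-\eta_k)y_k+\eta_k\mathcal P(y_k-\tau s_kv_k),\\
w_{k+1}&=(1-c_1\eta_k)w_k+c_1\eta_k\bar\nabla f_\delta(x_{k+1},y_{k+1};\xi_{k+1}),\\
v_{k+1}&=(1-c_2\eta_k)v_k+c_2\eta_k\nabla_yg(x_{k+1},y_{k+1}).
\end{aligned}$$

Return $x_r$, where $r$ is uniform on $\{1,\dots,K\}$ and independent of the run.

The scalar $s_k$ and the spectrum of the symmetric matrix $A_k$ lie in $[c_l,c_u]\subset(0,\infty)$. Both may depend arbitrarily on $\xi_1,\dots,\xi_k$. SCG use the reciprocal of an Adam-type quantity $\sqrt{m_{i,k}}+G_0$, clipped to $[1/c_u,1/c_l]$.

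## 4. Convergence Analysis

Put

$$\rho=c_u/c_l,\qquad\Delta=F_\delta(x_1)-\Phi^*,\qquad D=\|y_1-y^*(x_1)\|,\qquad\sigma_1=\mathbb E\|w_1-\mathbb Ew_1\|^2.$$

**Theorem 4.1.** *Let Assumptions 2.1, 2.2 and 3.4 hold, and suppose that*

$$m\ge m_{\min}:=t^2\max\{1,c_1^2,c_2^2\},\tag{6a}$$

$$\tau c_u\le\min\Big\{\frac1{2L_g},\frac{\mu c_2^2}{4L_g^2}\Big\},\tag{6b}$$

$$\gamma c_u\le\min\Big\{\frac{c_1}{6L_F},\frac{\tau c_l\mu}{12L_0L_y}\Big\}.\tag{6c}$$

*Then $\mathbb E\|\nabla F_\delta(x_r)\|^2\le\Gamma\sqrt{m+K}/(Kt)$, where*

$$\Gamma=\frac{2\Delta}{\gamma c_l}+8\rho\Big(\frac{L_0^2D^2+\sigma_1}{c_1}+\frac{2L_0^2D^2}{\tau c_l\mu}+\frac{2t}{K^{3/2}}+c_1\sigma_ft^2\ln\frac{m+K}{m}\Big).$$

To state the theorem of SCG, let $0\le a\le2$ and $\Lambda=\frac23L_0^2+\frac{6\mu^2L_g^2}{125L_0^2}$. With redundant conditions removed, their parameter range is

$$\begin{gathered}
m\ge m_{\min},\qquad c_2\ge\frac{125L_0^2}{3\mu^2},\qquad\tau c_u\le\min\Big\{\frac1{6L_g},\frac{15L_0^a}{2\mu\Lambda}\Big\},\\
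\gamma\le\gamma_{\max}:=\min\Big\{L_0^{a-2},\ \frac{2c_1}9,\ \frac1{2L_Fc_l\eta_1},\ \frac1{4c_l^2}\Big(\frac{125L_0^aL_y^2}{3\tau^2\mu^2c_u^2}+\Lambda\Big)^{-1}\Big\}.
\end{gathered}\tag{7}$$

This range is too large, as Section 5 shows. We correct it by requiring

$$t\ge1,\qquad c_1\ge6\gamma c_uL_F,\qquad\rho^2\gamma\le\gamma_{\max},\qquad m\ge\rho\,m_{\min}.\tag{8}$$

**Corollary 4.2 (the theorem of SCG, corrected).** *Under Assumptions 2.1, 2.2 and 3.4 and conditions (7) and (8),*

$$\mathbb E\operatorname{dist}(0,\bar\partial_\delta F(x_r))\le\mathbb E\|\nabla F_\delta(x_r)\|\le\frac{4m^{1/4}\sqrt G}{\sqrt{Kt}}+\frac{4\sqrt G}{(Kt)^{1/4}},\tag{9}$$

*where $\Phi_1=F_\delta(x_1)+\frac{10L_0^ac_l}{\tau\mu c_u}D^2+c_l\sigma_1$ and*

$$G=\frac{\Phi_1-\Phi^*}{\gamma c_l}+\frac{17t}{4K^2}(m+K)^{1/2}+\frac4{3tK^2}(m+K)^{3/2}+m\sigma_ft^2\ln(m+K).$$

**Remark 4.3 (comparison with the printed statement).** The proof in SCG uses three unstated parameter conditions:

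- It uses $t\ge1$ when it splits $(m+K)^{1/4}/\sqrt{Kt}$.
- It uses $c_1\ge9/2$ when it replaces $3/c_1$ by $2/3$.
- It treats the upper scaling as $c_l$ and the lower scaling as $c_u$, which is guaranteed only when $\rho=1$.

Under these three conditions, (7) implies (8), as checked in Appendix E.3. So (8) loses nothing in the setting of that proof.

The remaining differences fix the meaning of the statement.

1. The left side of (9) is an expectation, as in Theorem K.5 of SCG.
2. Assumption 3.4 is needed for $G$ to be defined and finite. Example 5.4 shows that convergence can fail without it.
3. The condition $\eta\le2/(L_g+\mu)$ ensures $\|M\|\le1-\eta\mu$, which SCG use in their Appendices G and I.
4. The directions $u_i$ lie on the sphere. The theorem of SCG assumes that $\bar H$ is unbiased. Directions in the ball would give $\mathbb E\bar H=\frac{d_2}{d_2+2}I$ when $\mathcal Y=\mathbb R^{d_2}$.
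5. The lower scaling is a scalar, as in their Lemma K.3. With a matrix in place of $s$, equation (3) can fail.
6. The constants $L_y$, $L_0$ and $\sigma_f$ denote valid Lipschitz and variance bounds. The value $L_y=L_g/\mu$ in SCG presumes $C_{gxy}\le L_g$. Their closed formula for $\sigma_f$ omits a factor $Q=\mathcal O(\ln K)$: for $\mathcal Y=\mathbb R$, the factor $QM^j$ in (5) has bounded mean and second moment at least $Q$. We do not claim (9) with that formula.
7. Our $\Phi_1$ is at most theirs. In place of $\sigma_1$ they have the mean squared distance from $w_1$ to a fixed vector.

**Remark 4.4 (complexity).** SCG require $q\le(4(2\pi)^{1/4}\sqrt{d_2}L_p)^{-1}$, where $L_p$ is a Lipschitz constant for the coordinates of $\mathcal P$. Unless $\mathcal Y$ is a point, $\sqrt{d_2}L_p\ge1$, so this gives $q<\frac16$. Here we need only $q\le\frac12$, which is attainable when $L_g\le3\mu$.

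Take $t=c_1=1$, $\tau=1/(2L_gc_u)$, $m=c_2^2=2L_g/\mu$, the smallest allowed $Q$, and the largest $\gamma$ allowed by (6c). Regard $\Delta$, $D$, $c_l$, $c_u$ and the constants of Section 2.1 as fixed, and let $\delta\le1$. Then $\Gamma=\tilde{\mathcal O}(L_0^2)=\tilde{\mathcal O}(d_2/\delta^2)$. Hence

$$K=\tilde{\mathcal O}(d_2^2\delta^{-4}\epsilon^{-4})$$

iterations give $(\delta,\epsilon)$-stationarity in expectation. For fixed $\delta$, this is the complexity announced by SCG. Their Remark 4.2 also asserts independence of $\delta$. It treats $\gamma$ and $m$ as constants although (7) ties both to $L_0$, and we do not make that claim.

## 5. Counterexamples

### 5.1. The Parameter Range

Take $d_1=d_2=1$, $\mathcal Y=\mathbb R$, $g=y^2/2$, $f=\sqrt{1+(x-y)^2}$, $\eta=0.9$ and $x_1=1$. Since $B=0$, the estimator equals $\nabla_xf$, the run is deterministic, and $|w_k|\le1$. Also $F_\delta=F=\sqrt{1+x^2}$ and $\bar\partial_\delta F=\{F'\}$. Fix $L_0$ and $L_y$, and let $\sigma_f=\mathcal O(\ln K)$. Each example below satisfies (7) and violates (9).

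**Example 5.1 (small $t$).** Let $c_l=c_u=1$ and $y_1=0$. Fix parameters satisfying (7) for $t=1$. They still satisfy it for $t=1/(4\sqrt K)$. Then $\sum_k\eta_k\le\frac12$, so $x_k\ge\frac12$ and $F'(x_k)\ge1/\sqrt5$ for all $k$. As $K\to\infty$, $G$ stays bounded and $Kt\to\infty$, so the right side of (9) tends to $0$.

**Example 5.2 (small $c_1$).** Let $t=1$, $y_1=0$ and $c_l=c_u=c\to\infty$. For small fixed $\tau_0$ and $\gamma_0$, take $\tau=\tau_0/c$, $\gamma=\gamma_0/c^2$ and $c_1=9\gamma/2$, with $c_2$ and $m$ fixed. Put $K=\lfloor(100\gamma)^{-2}\rfloor$.

Then $|w_k-w_1|\le4c_1\sqrt K\le0.18$ and $w_1=1/\sqrt2$, so $w_k\ge\frac12$. Each step lowers $x$ by at least $\gamma c\eta_K/2$, and $K\gamma c\eta_K\asymp c$. Thus all but a vanishing fraction of the iterates lie below $-1$, where $|F'|\ge1/\sqrt2$. However, $G=\mathcal O(c)$ and $K\asymp c^4$, so the right side of (9) is $\mathcal O(c^{-1/2})$.

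**Example 5.3 (large $\rho$).** Let $t=c_l=G_0=1$, so that both clipped scalings equal $1$, and let $y_1=1$. The range (7) and $G$ depend on $\tau$ and $c_u$ only through $\tau c_u$. Fix this product and the other parameters, with $K$ so large that the right side of (9) is below $\frac12$. As $\tau\to0$, we have $(x_k,y_k)\to(1,1)$ for all $k\le K$. The left side of (9) then tends to $1/\sqrt2$.

### 5.2. The Potential

**Example 5.4.** Take $\mathcal Y=[0,1]$, $\delta=2$, $\eta=0.9$, $y_1=0$ and

$$g=\tfrac12y^2+\phi(x)y,\qquad f=\psi(x)+\tfrac{13}3\beta(x)\sin y,$$

where $\phi,\psi,\beta$ are trigonometric polynomials and $0\le\phi\le1$. Assumptions 2.1 and 2.2 hold. We have $y_k=y^*=0$ and $J(z^*)=\frac14$, so $F=\psi$ is bounded and $\nabla F_\delta=\nabla\psi-\beta\nabla\phi$. For $d_1=2$, $\phi=\sin^2x^{(1)}$ and $\beta=\sin x^{(2)}$, this field has nonzero curl and hence no potential.

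Now let $d_1=1$, $\phi=(1+\sin x)/2$, $\beta=-4\cos x$ and $\psi=-\frac12\sin2x$. Then $\nabla F_\delta\equiv1$. Every element of $\bar\partial_\delta F(x)$ is at least $-\cos2x$, so

$$\operatorname{dist}(0,\bar\partial_\delta F(x))\ge\chi(x):=\max\{0,-\cos2x\}.$$

Fix parameters satisfying (6a), with $c_l=c_u=1$ and $Q$ minimal, and let $K\to\infty$. The bounds (13) below do not use Assumption 3.4, and they give $\mathbb E|w_r-1|^2\to0$. Let $\Psi$ be a periodic primitive of $\chi-1/\pi$. Then

$$\frac{\Psi(x_k)-\Psi(x_{k+1})}{\gamma\eta_k}=\Big(\chi(x_k)-\frac1\pi\Big)w_k+\mathcal O(\eta_kw_k^2).$$

By summation by parts, the left sides sum to $\mathcal O(\sqrt K)$. Hence $\mathbb E\chi(x_r)\to1/\pi$, and the stationarity measure does not tend to zero.

## 6. Conclusion

The convergence of DMLCBO rests on two facts. The lower-level iterate and its momentum contract together, and a moving average does not amplify its input in the norm weighted by the step sizes. These give the corrected theorem of SCG with little computation. A guarantee without Assumption 3.4 would require changing the method or the stationarity measure.

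## References

- Akhavan, A., Chzhen, E., Pontil, M., and Tsybakov, A. B. A gradient estimator via L1-randomization for online zero-order optimization with two point feedback. arXiv:2205.13910, 2022.
- Bakry, D., Gentil, I., and Ledoux, M. *Analysis and Geometry of Markov Diffusion Operators.* Springer, 2014.
- Cutkosky, A. and Mehta, H. Momentum improves normalized SGD. ICML, 2020.
- Dizon, N. and Valkonen, T. Differential estimates for fast first-order multilevel nonconvex optimisation. arXiv:2412.01481, 2024.
- Flaxman, A., Kalai, A., and McMahan, H. B. Online convex optimization in the bandit setting: gradient descent without a gradient. SODA, 2005.
- Ghadimi, S. and Wang, M. Approximation methods for bilevel programming. arXiv:1802.02246, 2018.
- Grazzi, R., Franceschi, L., Pontil, M., and Salzo, S. On the iteration complexity of hypergradient computation. ICML, 2020.
- Guo, Z., Xu, Y., Yin, W., Jin, R., and Yang, T. A novel convergence analysis for algorithms of the Adam family and beyond. arXiv:2104.14840, 2021.
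- Huang, F. and Huang, H. BiAdam: fast adaptive bilevel optimization methods. arXiv:2106.11396, 2021.
- Li, J., Pu, S., Chen, J., and Wu, J. Linear convergence analysis of single-loop algorithm for bilevel optimization via small-gain theorem. arXiv:2412.00659, 2024.
- Lin, T., Zheng, Z., and Jordan, M. I. Gradient-free methods for deterministic and stochastic nonsmooth nonconvex optimization. NeurIPS, 2022.
- Shi, W., Chang, Y., and Gu, B. Double momentum method for lower-level constrained bilevel optimization. ICML, PMLR 235:44838–44864, 2024. arXiv:2406.17386.
- Yousefian, F., Nedić, A., and Shanbhag, U. V. On stochastic gradient and subgradient methods with adaptive steplength sequences. *Automatica* 48, 2012.
- Zhou, Y., Shu, J., Luo, L., Liu, J., Meng, D., Dai, G., and Ye, H. Sharper analysis of single-loop methods for bilevel optimization. arXiv:2607.10263, 2026.

# Appendix

## A. Proof of Lemma 3.1

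The map $(x,y)\mapsto\mathcal P(y-\eta\nabla_yg(x,y))$ is $q$-Lipschitz in $y$ and $\eta C_{gxy}$-Lipschitz in $x$. By (3),

$$\|y^*(x)-y^*(x')\|\le q\|y^*(x)-y^*(x')\|+\eta C_{gxy}\|x-x'\|.$$

Rearrange and use $1-q=\eta\mu$. ∎

## B. Proof of Proposition 3.2

The matrix $J(z)$ is the average of $\nabla\mathcal P$ over the $\delta$-ball about $z$, so it lies in the convex set $\partial_\delta\mathcal P(z)$. With $u$ uniform on the unit sphere, the divergence theorem gives

$$J(z)=\frac{d_2}\delta\,\mathbb E[\mathcal P(z+\delta u)u^\top].$$

The symmetry $u\mapsto-u$ yields $\mathbb E\bar H=J$. For a unit vector $v$ we have $\mathbb E|\langle u,v\rangle|\le d_2^{-1/2}$, and hence $\|(J(z)-J(z'))v\|\le\sqrt{d_2}\,\|z-z'\|/\delta$.

Finally, $\bar H^\top v=\sum_i\phi(u_i)u_i$, where $\phi(u)=\langle\mathcal P(z+\delta u)-\mathcal P(z-\delta u),v\rangle/(2\delta)$ is odd and $1$-Lipschitz. For $d_2\ge2$, independence and the Poincaré inequality give

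$$\mathbb E\|\bar H^\top v\|^2\le\|J^\top v\|^2+d_2\,\mathbb E\phi(u)^2\le1+\frac{d_2}{d_2-1}\le3.$$

For $d_2=1$ we have $|\bar H|\le1$. ∎

## C. Proof of Lemma 3.3

Move either $x$ or $y$ by a distance $\ell$, and mark the new quantities with primes. Subtracting the two equations (4) gives

$$p-p'=(J-J')^\top(b+Mp)+J'^\top\big(b-b'+(M-M')p+M'(p-p')\big).$$

Therefore

$$\eta\mu\|p-p'\|\le\frac{C_{fy}}{\eta\mu}\big(\|J-J'\|+\|M-M'\|\big)+L_f\ell.$$

Here $\|J-J'\|\le\sqrt{d_2}(1+\eta C_{gxy})\ell/\delta$ and $\|M-M'\|\le\eta L_{gyy}\ell$. The change in $\nabla f_\delta$ is at most $L_f\ell+\eta L_{gxy}\ell\|p\|+\eta C_{gxy}\|p-p'\|$, which gives the stated constant. ∎

## D. Proof of Lemma 3.5

By independence, the mean of (5) is $\nabla_xf-\eta Bp_Q$ with $p_Q=J^\top\sum_{j<Q}(MJ^\top)^jb$. This is the $Q$-th iterate, started at $0$, of the contraction in (4) with $H=J$. So the bias is at most

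$$\eta C_{gxy}q^Q\|p\|\le\frac{C_{gxy}C_{fy}}\mu e^{-\eta\mu Q}\le\frac1K.$$

Given $j$, apply Proposition 3.2 to one independent factor at a time. The random term in (5) then has second moment at most $(\eta QC_{gxy}C_{fy})^2\cdot3(3q^2)^j$. Average over $j$. ∎

## E. Deriving the Convergence Rate

For a sequence of numbers or vectors, define the norm

$$\|X\|_K=\Big(\sum_{k=1}^K\eta_k\|X_k\|^2\Big)^{1/2}.$$

By (6a), the numbers $\eta_k$, $c_1\eta_k$ and $c_2\eta_k$ lie in $(0,1]$.

### E.1. Useful Lemmas

**Lemma E.1 (averaging).** *Suppose that $X_k,Y_k\ge0$, $0<c\eta_k\le1$ and $X_{k+1}\le(1-c\eta_k)X_k+c\eta_kY_k$. Then*

$$\sum_{k=1}^K\eta_kX_k\le\frac{X_1}c+\sum_{k=1}^K\eta_kY_k\qquad\text{and}\qquad\|X\|_K\le\frac{X_1}{\sqrt c}+\|Y\|_K.$$

*Proof.* Sum $c\eta_kX_k\le X_k-X_{k+1}+c\eta_kY_k$ to get the first bound. By convexity, $X_k^2$ and $Y_k^2$ satisfy the same hypothesis, which gives the second. ∎

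**Lemma E.2 (lower-level contraction).** *Assume (6a) and (6b). Put $\lambda=\tau c_l\mu/2$, $\theta=2\tau c_u/(\mu c_2)$ and*

$$N_k=\big(\|y_k-y^*(x_k)\|^2+\theta\|v_k-\nabla_yg(x_k,y_k)\|^2\big)^{1/2}.$$

*Then $N_1=D$ and*

$$N_{k+1}\le(1-\lambda\eta_k)N_k+\sqrt2L_y\|x_{k+1}-x_k\|.$$

*Proof.* Condition (6b) gives $\lambda\le\frac14$, $\theta L_g^2\le c_2/2$ and $c_2^2\ge4\tau c_u\mu\ge(2\tau c_u\mu)^2$. Hence $\theta\mu^2\le1$ and $c_2\ge4\lambda$.

First hold $x$ at $x_k$. Write

$$s=\tau s_k,\qquad e=y_k-y^*(x_k),\qquad\nu=v_k-\nabla_yg(x_k,y_k),\qquad d=\mathcal P(y_k-sv_k)-y_k.$$

After one step, the two errors become

$$e^+=e+\eta_kd,\qquad\nu^+=(1-c_2\eta_k)\big(v_k-\nabla_yg(x_k,y_{k+1})\big).$$

We have $\nabla_yg(x_k,y_k)-\nabla_yg(x_k,y^*(x_k))=Se$ for an averaged Hessian $S$ with $\mu I\preceq S\preceq L_gI$. By (2) and (3),

$$2\langle d,e+d\rangle\le-2s\langle Se+\nu,e+d\rangle\le s\Big(-\mu\|e\|^2+L_g\|d\|^2+\frac{\|\nu\|^2}\mu\Big).$$

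The last step uses $2\langle Se,e+d\rangle=\langle Se,e\rangle+\langle S(e+d),e+d\rangle-\langle Sd,d\rangle$ and $-2\langle\nu,e+d\rangle\le\mu\|e+d\|^2+\|\nu\|^2/\mu$. Since $\eta_k\le1$, $s\mu\ge2\lambda$, $sL_g\le\frac12$ and $s/\mu\le\theta c_2/2$, it follows that

$$\|e^+\|^2\le(1-2\lambda\eta_k)\|e\|^2-\tfrac12\eta_k\|d\|^2+\tfrac12c_2\eta_k\theta\|\nu\|^2.$$

Next, $\|\nu^+\|\le(1-c_2\eta_k)\|\nu\|+c_2\eta_k\cdot L_g\|d\|/c_2$. By convexity,

$$\theta\|\nu^+\|^2\le(1-c_2\eta_k)\theta\|\nu\|^2+\tfrac12\eta_k\|d\|^2.$$

Adding the last two displays cancels $d$ and gives

$$\|e^+\|^2+\theta\|\nu^+\|^2\le(1-2\lambda\eta_k)N_k^2\le(1-\lambda\eta_k)^2N_k^2.$$

The true errors at step $k+1$ are obtained by replacing $x_k$ with $x_{k+1}$ in $e^+=y_{k+1}-y^*(x_k)$ and in $\nu^+$. This moves $e^+$ by at most $L_y\|x_{k+1}-x_k\|$ and $\nu^+$ by at most $\mu L_y\|x_{k+1}-x_k\|$. The triangle inequality and $\theta\mu^2\le1$ finish the proof. ∎

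### E.2. Proof of Theorem 4.1

Write $h_k=\nabla f_\delta(x_k,y_k)$ and $h_k^*=\nabla F_\delta(x_k)$. Define the speed $\omega_k=\|A_kw_k\|/c_u$, so that $\|x_{k+1}-x_k\|=\eta_k\gamma c_u\omega_k$. By Lemma 3.5,

$$\bar\nabla f_\delta(x_k,y_k;\xi_k)=h_k+R_k+\zeta_k,$$

where $\|R_k\|\le1/K$ and the $\zeta_k$ are martingale differences with $\mathbb E\|\zeta_k\|^2\le\sigma_f$.

For any sequence $X$, define its moving average by $\bar X_1=X_1$ and $\bar X_{k+1}=(1-c_1\eta_k)\bar X_k+c_1\eta_kX_{k+1}$. By linearity, $w=\bar h+\bar R+\bar\zeta$. Steps 1 and 2 hold on every sample path.

**Step 1: the error is controlled by half the speed.** We have $\|h_k-h_k^*\|\le L_0N_k$. So $U_k=\|\bar h_k-h_k^*\|$ satisfies $U_1\le L_0D$ and, by Lemma E.2,

$$\begin{aligned}
U_{k+1}&\le(1-c_1\eta_k)\big(U_k+L_F\|x_{k+1}-x_k\|\big)+c_1\eta_kL_0N_{k+1}\\
&\le(1-c_1\eta_k)U_k+c_1\eta_kL_0N_k+\sqrt2L_F\|x_{k+1}-x_k\|.
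\end{aligned}$$

By (6c) and $\sqrt2/6<\frac14$, this inequality and Lemma E.2 become

$$\begin{aligned}
U_{k+1}&\le(1-c_1\eta_k)U_k+c_1\eta_k\big(L_0N_k+\tfrac14\omega_k\big),\\
L_0N_{k+1}&\le(1-\lambda\eta_k)L_0N_k+\lambda\eta_k\cdot\tfrac14\omega_k.
\end{aligned}$$

Apply Lemma E.1 to each line and use the triangle inequality:

$$\|w-h^*\|_K\le\tfrac12\|\omega\|_K+\mathcal E,\qquad\mathcal E:=\frac{L_0D}{\sqrt{c_1}}+\frac{L_0D}{\sqrt\lambda}+\|\bar R\|_K+\|\bar\zeta\|_K.\tag{10}$$

**Step 2: descent.** This is the usual inexact descent inequality; compare Lemma 5 of Guo et al. (2021). Polarization in the inner product defined by $A_k$ gives

$$2\langle h_k^*,A_kw_k\rangle\ge c_l\|h_k^*\|^2+c_u\omega_k^2-c_u\|w_k-h_k^*\|^2.$$

The function $F_\delta$ is $L_F$-smooth, and $L_F\eta_k\gamma c_u\le c_1\eta_k/6\le\frac12$. Therefore

$$F_\delta(x_k)-F_\delta(x_{k+1})\ge\frac{\eta_k\gamma}2\Big(c_l\|h_k^*\|^2+\frac{c_u}2\omega_k^2-c_u\|w_k-h_k^*\|^2\Big).\tag{11}$$

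Sum over $k$. By (10), $\|w-h^*\|_K^2\le\frac12\|\omega\|_K^2+2\mathcal E^2$, so the speed cancels:

$$\|h^*\|_K^2\le\frac{2\Delta}{\gamma c_l}+2\rho\,\mathcal E^2.\tag{12}$$

**Step 3: noise.** We have $\|\bar R_k\|\le1/K$ and $\sum_k\eta_k\le2t\sqrt K$. Orthogonality of martingale differences gives

$$\mathbb E\|\bar\zeta_{k+1}\|^2\le(1-c_1\eta_k)\mathbb E\|\bar\zeta_k\|^2+c_1^2\eta_k^2\sigma_f.$$

With the first bound of Lemma E.1, we obtain

$$\|\bar R\|_K^2\le\frac{2t}{K^{3/2}},\qquad\mathbb E\|\bar\zeta\|_K^2\le\frac{\sigma_1}{c_1}+c_1\sigma_ft^2\ln\frac{m+K}m.\tag{13}$$

The square of $\mathcal E$ is at most four times the sum of the squares of its four terms. Hence (12) and (13) give $\mathbb E\|h^*\|_K^2\le\Gamma$. Since $\eta_k\ge\eta_K$, we conclude that $\mathbb E\|h_r^*\|^2\le\Gamma/(K\eta_K)$. ∎

### E.3. Proof of Corollary 4.2

It remains to compare constants.

**The conditions.** Condition (6a) and the first bounds in (6b) and (6c) are immediate. The second summand of $\Lambda$ and $L_0^a\le L_0^2$ give $4\tau c_uL_g^2/\mu\le625L_0^4/\mu^4\le c_2^2$, which completes (6b). Multiplying the bounds on $\rho^2\gamma$ from the first and last entries of $\gamma_{\max}$ gives

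$$(\rho^2\gamma)^2\le\frac3{500}\Big(\frac{\rho\tau\mu}{L_0L_y}\Big)^2.$$

This completes (6c), because $3/500<1/144$.

**The bound.** Put $T=L_0^aD^2/(\gamma\tau\mu c_u)$, so that

$$G\ge\frac\Delta{\gamma c_l}+10T+\frac{\sigma_1}\gamma+\frac m{tK^{3/2}}+m\sigma_ft^2\ln(m+K).$$

Conditions (7) and (8) give

$$\frac\rho{c_1}\le\frac2{9\gamma},\qquad L_0^2\le\frac{45L_0^a}{4\tau\mu c_u},\qquad\rho^2L_0^2\le\frac{L_0^a}\gamma,\qquad\max\{1,\rho t^2,\rho c_1\}\le m.$$

Substituting these into $\Gamma$ yields

$$\Gamma\le\frac{2\Delta}{\gamma c_l}+36T+\frac{2\sigma_1}\gamma+\frac{16m}{tK^{3/2}}+8m\sigma_ft^2\ln(m+K)\le16G.$$

By Theorem 4.1 and Jensen's inequality, $\mathbb E\|\nabla F_\delta(x_r)\|\le4\sqrt G\,(m+K)^{1/4}/\sqrt{Kt}$. Now (9) follows from $(m+K)^{1/4}\le m^{1/4}+K^{1/4}$, from $t\ge1$, and from $\nabla F_\delta(x_r)\in\bar\partial_\delta F(x_r)$. ∎

**The implication in Remark 4.3.** Suppose that (7) holds with $\rho=1$, $t\ge1$ and $c_1\ge9/2$. Only the second condition of (8) needs checking. From $\gamma\le1$ and $\gamma\le1/(4c_u^2\Lambda)$ we get $(\gamma c_uL_0)^2\le3/8$. The product bound above gives $\gamma c_uL_0L_y\le\tau c_u\mu/12\le1/72$. Hence

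$$6\gamma c_uL_F\le6\big(\sqrt{3/8}+1/72\big)<9/2\le c_1.\qquad∎$$
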